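\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\newtheorem{col}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{mydef}{Definition}
\newtheorem{lem}{Lemma}
\newcommand{\Gl}{\Gamma_{\mathrm{lin}}}

\begin{document}
\title{Repair with Overhearing Helpers\\ in Packet Erasure Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gerami, Xiao, Li, Fischione and Lin showed that packet erasures of probability $p$ multiply the repair-bandwidth of a distributed storage system by $1/(1-p)$ when every helper has a separate link to the new node. In a wireless network, the helpers also overhear one another. We study how far this reduces the repair-bandwidth, assuming that all erasures are independent with probability $p$ and that the number of packets tends to infinity. For functional repair, we find the whole bandwidth-storage tradeoff. We then consider exact repair of an $(n,k)$-MDS code, $k\ge2$, with node size $\alpha$, $d$ helpers and free acknowledgments. For the best codes, the cost of the erasures is additive: it lies between $\alpha p/(1-p)$ and $6\alpha p/(1-p)$ for all $k$ and $d$. For $d=k$ and for $k=2$, we find the optimal repair-bandwidth of linear codes and protocols in closed form. For $d=k$, nonlinear schemes can gain at most a factor $1+(2\ln k)/k$. Finally, exact repair is strictly more expensive than functional repair at the minimum storage point for every $0<p<1$, whereas the two coincide over separate links.
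\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{file} that is stored on wireless devices must be repaired whenever one of the devices fails or leaves. A new node then collects packets from $d$ surviving nodes, called helpers, and some of the packets are lost. Reference \cite{Gerami} models this by $d$ separate erasure links. It proves that the minimum number of transmitted packets, the \emph{repair-bandwidth}, is asymptotically $1/(1-p)$ times its lossless value, where $p$ is the erasure probability.

A wireless packet that misses the new node may still reach another helper. For instance, suppose that two helpers hold $x_1$ and $x_2$, and that the lost packet is $x_1+x_2$. Helper 1 repeats $x_1$ until the new node or helper 2 acknowledges it. Helper 2 then sends $x_2$ if the new node has $x_1$, and $x_1+x_2$ otherwise. This takes $1/(1-p^2)+1/(1-p)$ transmissions on average, instead of $2/(1-p)$.

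We ask how far overhearing can improve the result of \cite{Gerami}. We keep its assumptions of independent erasures with a common probability and of a number of packets that tends to infinity. We first find the capacity under functional repair. Our main results concern exact repair of MDS codes, where any $k\ge2$ nodes rebuild the file, with free acknowledgments. Let $\alpha$ be the node size. We prove that linear codes and protocols need at least $\alpha\Phi(k,d,p)$ transmissions, where
\begin{equation}\label{eq:Phi}
\Phi(k,d,p)=\frac1{1-p}+\sum_{j=1}^{k-1}\frac{d}{(d-j)(d-j+1)(1-p^{j+1})}.
\end{equation}
We attain this bound for $k=2$, and for $d=k$ with every linear MDS code. For all $k$ and $d$, and with nonlinear schemes allowed, we determine the excess over the lossless repair-bandwidth within a factor of six. The excess is of the order of $\alpha p/(1-p)$, which is what the erasures would cost if the lost node were copied from a replica. Over separate links it is up to $k$ times this amount. Our bounds also separate exact from functional repair at the minimum storage point.

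Section \ref{sec:back} gives the background and related work. Section \ref{sec:func} describes the network and treats functional repair. Section \ref{sec:lower} proves the lower bounds for exact repair, and Section \ref{sec:upper} gives the protocols. Section \ref{sec:concl} concludes and lists the cases that remain open.

\section{Background}\label{sec:back}
A file of $M$ packets is stored on $n$ nodes of size $\alpha$ so that any $k$ nodes can rebuild it. Under \emph{functional repair}, the new node only has to preserve this property. Under \emph{exact repair}, it must recover the lost content. If the links are lossless and each helper sends $\beta$ packets, the capacity under functional repair is $\sum_{i=0}^{k-1}\min\{\alpha,(d-i)\beta\}$ \cite{Dimakis}. At the minimum storage regenerating (MSR) point $\alpha=M/k$, the code is MDS and the minimum repair-bandwidth is
\begin{equation}
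\gamma_{\mathrm{MSR}}=\frac{d\alpha}{s},\qquad s=d-k+1.
\end{equation}

Exact repair attains this value. We use the following result of \cite{YeBarg}. For $k\le d<n$ and every field with at least $sn$ elements, there is a linear $(n,k)$-MDS code with $s^n$ symbols per node in which any node can be recovered from any $d$ others, each sending $s^{n-1}$ linear combinations of its symbols. Over separate erasure links, both kinds of repair therefore cost $\gamma_{\mathrm{MSR}}/(1-p)$ \cite{Gerami,GeramiJ}. Acknowledgments do not change this, since the new node receives a fraction $1-p$ of what is sent. Recent work on the exact-repair tradeoff \cite{Tian,LinearTradeoff} concerns lossless links and the points with $\alpha>M/k$.

References \cite{Hu,Mital} use a lossless broadcast medium to repair several nodes at once. References \cite{Multihop,Patra} let helpers combine repair data on a fixed lossless graph. We use this idea of combining, but in our network the erasures decide who can combine. Reference \cite{Khisti} studies the computation of a sum over an erasure multiple access channel without overhearing. We are not aware of earlier bounds for repair with helpers that overhear one another through erasures.

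Two other lines of work supply tools. The multicast capacity of wireless erasure networks is given by a cut-set formula \cite{Dana,Lun}, and our result on functional repair combines this formula with the argument of \cite{Dimakis}. The symmetric broadcast erasure channel with one sender and feedback was solved in \cite{Wang,Gatzianas}, and messages wanted by several receivers were treated in \cite{MAT,Ghorbel}. Our Lemma \ref{lem:deliver} adapts the packet evolution scheme of \cite{Wang} to overlapping groups of receivers. Our Proposition \ref{pro:all} borrows the comparison with a stronger receiver that these works use in their converses.

Throughout, $2\le k\le d<n$, $0<p<1$ and $[d]=\{1,\dots,d\}$. A packet is a vector of fixed length over $\mathrm{GF}(q)$. Entropies and dimensions are measured in packets. Table \ref{tab:not} lists the notation. We often use
\begin{equation}\label{eq:rho}
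\frac{p^j}{1-p^j}\le\frac{\rho}{j},\qquad \rho=\frac{p}{1-p},
\end{equation}
which follows from $1+p+\dots+p^{j-1}\ge jp^{j-1}$ and is strict for $j\ge2$.

\begin{table}[t]
\caption{Notation}\label{tab:not}
\centering
\begin{tabular}{cl}
\hline\hline
Symbol & Definition\\ \hline
$M,\ \alpha$ & file size, node size\\
$k,\ d$ & nodes used for reconstruction, for repair\\
$s$ & $d-k+1$\\
$p,\ \rho$ & erasure probability, $p/(1-p)$\\
$\beta',\ \gamma'$ & packets sent by one helper, by all helpers\\
$\Gamma$ & optimal exact repair-bandwidth divided by $\alpha$\\
$\Gl$ & the same for linear codes and protocols\\ \hline
\end{tabular}
\end{table}

\section{Repair in erasure networks with overhearing}\label{sec:func}
A repair consists of time slots. In each slot one helper broadcasts one packet. The new node and each of the other $d-1$ helpers receive it with probability $1-p$, independently across nodes and slots. A packet may depend on the sender's stored data and on what it has overheard during this repair. Overheard packets are kept in a temporary buffer, which is not counted in $\alpha$ and is emptied after the repair. Headers that describe coding coefficients are not counted either.

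In this section each helper sends $\beta'$ packets, so the repair-bandwidth is $\gamma'=d\beta'$.

\begin{mydef}
The \emph{capacity} is the supremum of those $M$ for which there are functional-repair systems with parameters $(L\alpha,L\beta',LM)$ and the following property. For every fixed finite sequence of failures and helper sets, any $k$ nodes present at the same time can rebuild the file with probability tending to one as $L\to\infty$. The field may grow with $L$.
\end{mydef}

\begin{pro}\label{pro:func}
With or without acknowledgments, the capacity is
\begin{equation}
\mathcal C=\sum_{i=0}^{k-1}\min\bigl\{\alpha,\ d(1-p)\beta',\ (d-i)(1-p^{i+1})\beta'\bigr\}.
\end{equation}
\end{pro}
\begin{proof}
Let $c_j=(d-j)(1-p^{j+1})$. This function of $j$ is concave on $[0,d]$, so $\min_{0\le j\le i}c_j=\min\{c_0,c_i\}$.

For the converse, let $k$ nodes fail in turn, and let each new node use all earlier new nodes as helpers. Consider the new node with $i$ predecessors. Its content has at most $L\alpha$ packets, and is a function of the packets it receives, whose mean number is $Lc_0\beta'$. Given the contents of its predecessors, it is also a function of the packets that the other $d-i$ helpers deliver to at least one of these $i+1$ nodes. Their mean number is $Lc_i\beta'$. By the chain rule, the $k$ new nodes have entropy at most $L\mathcal C$ given the erasure pattern. Fano's inequality gives $M\le\mathcal C$.

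For achievability, divide each repair into $N$ rounds. In each round, each helper sends $L\beta'/N$ random linear combinations of its data and of the packets it overheard in earlier rounds. Every node stores $L\alpha$ random combinations of what it initially receives.

Given the erasure pattern, form a flow graph as follows. Each storage node has vertices $in$ and $out$, joined by an edge of capacity $L\alpha$. In each repair, helper $l$ has vertices $l_1,\dots,l_{N+1}$ on a path that starts at its $out$ vertex. A packet sent by $l$ in round $b$ is a vertex, entered by an edge of capacity one from $l_b$. It has an edge to $m_{b+1}$ for every helper $m$ that receives it, and to the $in$ vertex of the new node if that node receives it. The source feeds the initial $in$ vertices, and a data collector is fed by $k$ $out$ vertices. All unspecified capacities are infinite.

Take a finite cut. Let $v_0,\dots,v_{k-1}$ be the first $k$ nodes, in order of creation, whose $out$ vertices lie on the sink side. If the $in$ vertex of $v_i$ lies on the source side, $v_i$ contributes $L\alpha$ to the cut. Otherwise $v_i$ was created by a repair. Let $A_b$ be the set of its helpers $l$ with $l_b$ on the sink side. Then $|A_1|\le i$ and $A_1\supseteq A_2\supseteq\cdots$, so $A_b=A_{b+1}$ in at least $N-k$ rounds. In such a round, the cut contains the edge of every packet that is sent from outside $A_b$ and received by $v_i$ or a member of $A_b$. With probability tending to one, simultaneously for all sets and rounds, there are at least $(1-\epsilon)Lc_{|A_b|}\beta'/N$ such packets.

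Hence every cut has capacity at least $(1-\epsilon)(1-k/N)L\mathcal C$. Random linear coding over a large field attains the minimum cut of an acyclic graph with probability tending to one \cite{Ho}. Finally let $\epsilon\to0$ and $N\to\infty$.
\end{proof}

Setting every term equal to $\alpha$ gives the minimum storage point.

\begin{col}\label{col:func}
For $\alpha=M/k$, the minimum repair-bandwidth of functional repair is
\begin{equation}\label{eq:func}
\gamma'=\max\Bigl\{\frac{\alpha}{1-p},\ \frac{\gamma_{\mathrm{MSR}}}{1-p^k}\Bigr\}.
\end{equation}
\end{col}

\section{Lower bounds for exact repair}\label{sec:lower}
\subsection{Problem Formulation}
From now on, the file consists of $k\alpha$ independent uniform packets. Thus the contents of any $k$ nodes are independent and uniform. The lost content is $W_0$, the new node is called node $0$, and helper $l\in[d]$ stores $W_l$.

A protocol is deterministic and has $T$ slots. After slot $t$, all nodes learn the set $E_t$ of nodes that received the packet. These acknowledgments take $d$ bits per packet and are not counted. The sender $\sigma_t$ is a function of $E_1,\dots,E_{t-1}$. Its packet $X_t$ is a function of these sets, of $W_{\sigma_t}$ and of the packets it has received. The code and protocol are \emph{linear} if every stored or transmitted symbol is a linear combination of the symbols available to the encoder, with coefficients that depend only on earlier acknowledgments.

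\begin{mydef}
$\Gamma$ is the infimum of $\limsup T/\alpha$ over sequences of codes and protocols with $\alpha\to\infty$ such that, for every failed node and helper set, the new node recovers $W_0$ with probability tending to one. $\Gl$ is the same infimum over linear codes and protocols.
\end{mydef}

Clearly $\Gamma\le\Gl$. In these units, lossless repair costs $d/s$, and repair over separate erasure links costs $(d/s)(1+\rho)$. None of our bounds depends on $n$.

\subsection{Arbitrary codes}
The new node receives information about $W_0$ and also other information, which we call interference. The helpers have to exchange interference, and a fixed share of it reaches the new node.

\begin{pro}\label{pro:all}
For arbitrary codes and protocols,
\begin{equation}\label{eq:all}
\Gamma\ge\frac1{1-p}+\frac{k-1}{s(1-p^d)}\ge\frac ds+\rho .
\end{equation}
\end{pro}
\begin{proof}
Let $Y_t=X_t$ if $0\in E_t$, and $F_t=X_t$ if $E_t\ne\emptyset$. Otherwise these variables are blank. Write $Y$, $F$ and $E$ for the whole sequences. The sequence $E$ is independent of the file. For a fixed value of $E$, the joint law of the file, $X_t$, $Y^{t-1}$ and $F^{t-1}$ depends only on $E_1,\dots,E_{t-1}$. The chain rule therefore gives
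\begin{align*}
H(Y|W_0,E)&=(1-p)\textstyle\sum_t H(X_t|W_0,Y^{t-1},E),\\
H(F|W_0,E)&=(1-p^d)\textstyle\sum_t H(X_t|W_0,F^{t-1},E).
\end{align*}
Since $Y^{t-1}$ is a function of $(F^{t-1},E)$, the first sum is at least the second. Fano's inequality gives $I(W_0;Y|E)\ge\alpha-o(\alpha)$. Hence
\begin{align}
(1-p)T&\ge H(Y|E)=I(W_0;Y|E)+H(Y|W_0,E)\nonumber\\
&\ge\alpha-o(\alpha)+\frac{1-p}{1-p^d}\bigl(H(F|E)-\alpha\bigr).\label{eq:step}
\end{align}

Let $A$ be a set of $k-1$ helpers. Their contents $W_A$ are independent of $W_0$, so $H(F|W_A,E)\ge\alpha-o(\alpha)$. Fix a value $e$ of $E$. If $\sigma_t\in A$, then $F_t$ is a function of $W_A$ and $F^{t-1}$. Thus
\[
H(F|W_A,E=e)\le\sum_{t:\,\sigma_t\notin A}H(F_t|F^{t-1},E=e).
\]
Each helper lies outside a fraction $s/d$ of the sets $A$. Averaging over $A$ and $e$ gives $H(F|E)\ge d\alpha/s-o(\alpha)$. Substitute this in (\ref{eq:step}) and use $d/s-1=(k-1)/s$.
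\end{proof}

\begin{col}\label{col:gap}
At the minimum storage point, exact repair with acknowledgments costs strictly more than functional repair without them.
\end{col}
\begin{proof}
We have $1<d/s\le k$. Hence $d/s+\rho>1/(1-p)$, and (\ref{eq:rho}) gives $(d/s)/(1-p^k)<d/s+\rho$. Compare (\ref{eq:func}) with (\ref{eq:all}).
\end{proof}
For $d=k$, the ratio of the first bound in (\ref{eq:all}) to the functional cost per lost packet tends to $2-1/k$ as $p\to1$.

\subsection{Linear codes}
For a sharper bound, we follow the part of $W_0$ that small groups of nodes could compute by pooling their data. Passing on a part that some group can already compute makes no progress. Progress requires a packet that contains new interference.

\begin{pro}\label{pro:lin}
$\Gl\ge\Phi(k,d,p)$, where $\Phi$ is given by (\ref{eq:Phi}).
\end{pro}
\begin{proof}
Identify each $W_l$ and $X_t$ with the span of its encoding vectors. For $A\subseteq[d]$, let $K_A$ be the span of the contents of the helpers in $A$ and of the packets received so far by $A\cup\{0\}$. We write $Am$ for $A\cup\{m\}$. With $K_A$ taken just before slot $t$, define
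\[
e_t(A)=\dim X_t-\dim\bigl(X_t\cap(K_A+W_0)\bigr).
\]
Note that $e_t(A)=0$ if $\sigma_t\in A$. Let $b_j$ be the average of $\mathbb E\sum_te_t(A)$ over the sets of size $j$. Let $a$ be $\alpha$ times the probability that $W_0\subseteq K_\emptyset$ at the end. If this inclusion fails, the new node errs with probability at least $1/2$. Thus $a=\alpha-o(\alpha)$.

At the end, $\dim K_\emptyset$ has mean at most $(1-p)T$. It is the sum of $\dim(K_\emptyset\cap W_0)$ and $\dim(K_\emptyset+W_0)-\alpha$. The first term has mean at least $a$, and the second has mean $(1-p)b_0$. Therefore
\begin{equation}\label{eq:T}
T\ge\frac a{1-p}+b_0.
\end{equation}

Now fix $A$ with $|A|=j\le k-2$, and consider the space
\[
J=\sum_{m\in[d]\setminus A}(K_{Am}\cap W_0).
\]
Initially $J=0$, because $W_0$ is independent of any $k-1$ helpers. At the end, $\mathbb E\dim J\ge a$.

Consider a slot with sender $\sigma$ and packet $X$. If $\sigma\in A$, then $J$ does not change. Suppose $\sigma\notin A$. The space $K_{A\sigma}$ already contains $X$. For $m\notin A\sigma$, the space $K_{Am}$ becomes $K_{Am}+X$ with probability $1-p^{j+2}$, and otherwise stays the same. Put
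\[
X'=X\cap(K_A+W_0),\qquad X''=X\cap(K_{Am}+W_0).
\]
We claim that
\begin{equation}\label{eq:key}
(K_{Am}+X')\cap W_0\subseteq J.
\end{equation}
Indeed, let $w=y+x\in W_0$ with $y\in K_{Am}$ and $x\in X'$. Write $x=z+w'$ with $z\in K_A$ and $w'\in W_0$. Then $w'=x-z$ lies in $K_{A\sigma}\cap W_0$, and $w-w'=y+z$ lies in $K_{Am}\cap W_0$. This proves (\ref{eq:key}).

The space $(K_{Am}+X)\cap W_0$ equals $(K_{Am}+X'')\cap W_0$. It therefore contains the left side of (\ref{eq:key}) with codimension at most $\dim X''-\dim X'=e_t(A)-e_t(Am)$. Sum over the $d-j-1$ helpers $m\notin A\sigma$, and recall that $e_t(A\sigma)=0$. Given the past, the expected increase of $\dim J$ is at most
\[
(1-p^{j+2})\Bigl[(d-j-1)e_t(A)-\sum_{m\notin A}e_t(Am)\Bigr].
\]
This also holds for $\sigma\in A$, when all terms vanish. Summing over $t$ and averaging over $A$, we obtain
\[
\frac{a}{1-p^{j+2}}\le(d-j-1)b_j-(d-j)b_{j+1},
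\]
that is,
\[
\frac{b_j}{d-j}-\frac{b_{j+1}}{d-j-1}\ge\frac{a}{(d-j)(d-j-1)(1-p^{j+2})}.
\]
Add these inequalities for $j=0,\dots,k-2$ and use $b_{k-1}\ge0$. With (\ref{eq:T}), this gives $T\ge a\,\Phi(k,d,p)$.
\end{proof}

\section{Reducing the repair-bandwidth of exact repair}\label{sec:upper}
We apply a fixed linear code to a growing number of independent parts of the file, called stripes. We assume $q>2^d$. This loses nothing for long packets, since a packet of $\ell$ symbols can be regarded as an element of $\mathrm{GF}(q^\ell)$.

The protocols below use a random number of slots. After division by $\alpha$, this number converges in probability to a constant, which we call the \emph{cost}. Stopping slightly later than this constant predicts gives a protocol of fixed length with vanishing failure probability.

\subsection{Delivering packets to groups of helpers}
Suppose that a helper wants a group of other nodes to take over one term of a sum. No member of the group has to decode this term. It is enough that the term is a linear combination of packets received by the members, since each of them can add its own share. The next lemma serves many overlapping groups at once.

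\begin{lem}\label{lem:deliver}
Let $1\le r\le m\le N<d$. Consider a sender and $N$ other helpers, and suppose that the sender holds $L$ packets for each set $S$ of $m$ of these helpers. There is a linear protocol after which, for every $S$ and every $G\subseteq S$ with $|G|=r$, each packet for $S$ is a linear combination of the packets received by $G\cup\{0\}$. As $L\to\infty$, the number of slots divided by $L\binom Nm$ converges in probability to
\begin{equation}
\kappa(N,m,r)=\sum_{j=r}^{N-m+r}\frac{\binom{j-1}{r-1}\binom{N-j}{m-r}}{\binom Nm}\,\frac1{1-p^{j+1}}.
\end{equation}
\end{lem}
\begin{proof} See Appendix A. \end{proof}

The weights in $\kappa$ add up to one. They form the distribution of the $r$th smallest element of a random $m$-subset of $[N]$.

\subsection{Minimum repair-bandwidth for $d=k$}
\begin{pro}[Achievability for $d=k$]\label{pro:dk}
Every linear $(n,k)$-MDS code can be repaired exactly from any $k$ helpers by a linear protocol of cost $\Phi(k,k,p)$. Consequently, for $d=k$,
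\begin{equation}
\Gl=\Phi(k,k,p)\le\Bigl(1+\frac{2\ln k}{k}\Bigr)\Gamma .
\end{equation}
\end{pro}
\begin{proof}
We have $W_0=\mathbf x_1+\dots+\mathbf x_k$, where $\mathbf x_l$ is a vector of $\alpha$ packets that helper $l$ can compute. The following protocol delivers the sum of any $k$ such vectors.

Divide the coordinates equally among the $k!$ orders of the helpers. Run rounds $m=k-1,\dots,1$. In round $m$, in each coordinate, the helper that has exactly $m$ successors retires. Its current packet $x$ is to be taken over by the set $G$ of its successors and the new node. Each helper has equally many such packets for every $m$-subset of the other helpers, so it can apply Lemma \ref{lem:deliver} with $N=k-1$ and $r=m$. Afterwards $x=y_0+\sum_{l\in G}y_l$, where node $l$ knows $y_l$. Each $l\in G$ adds $y_l$ to its own packet, and the new node adds $y_0$ to a running total. The sum of this total and of the packets of the remaining helpers is unchanged. Finally, the last helper in each coordinate repeats its packet until the new node receives it.

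Each round handles $\alpha$ packets, so the cost is $1/(1-p)+\sum_{m=1}^{k-1}\kappa(k-1,m,m)$. To evaluate it, we use
\begin{equation}\label{eq:id}
\sum_{m=0}^{k-1}\binom jm\Big/\binom{k-1}m=\frac k{k-j},\qquad 0\le j\le k-1.
\end{equation}
To see this, order $k-1$ items at random, of which $j$ are marked. The left side is one plus the mean number of marked items that precede all unmarked ones, which is $1+j/(k-j)$. By (\ref{eq:id}) and $\binom{j-1}{m-1}=\binom jm-\binom{j-1}m$, the coefficient of $1/(1-p^{j+1})$ in the cost is, for $1\le j\le k-1$,
\[
w_j=\frac k{k-j}-\frac k{k-j+1}=\frac{k}{(k-j)(k-j+1)}.
\]
Thus the cost is $\Phi(k,k,p)$, which matches Proposition \ref{pro:lin}.

Let $D=1/(1-p)+(k-1)/(1-p^k)$. By (\ref{eq:all}), $\Gamma\ge D\ge k/(1-p^k)$. Since $\sum_jw_j=k-1$ and $(1-p^i)/i$ decreases in $i$,
\begin{align*}
(1-p^k)(\Phi-D)&\le\sum_{j=1}^{k-1}w_j\Bigl(\frac k{j+1}-1\Bigr)\\
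&\le\sum_{j=1}^{k-1}\Bigl(\frac1{j+1}+\frac1{k-j+1}\Bigr)\le2\ln k.
\end{align*}
Hence $\Phi\le(1+(2\ln k)/k)D$.
\end{proof}

For $k=d=2$ we have $\Phi=D$. The protocol in the introduction is therefore optimal among all codes and protocols.

\subsection{Repair with any number of helpers}
For $d>k$, a packet of an MSR repair contributes to several lost packets, and we let $s$ helpers take it over. Put $\eta_g=\sum_{j>g}p^j/(1-p^j)$. Note that $\eta_1\le p^2/((1-p)(1-p^2))\le\rho^2$.

\begin{pro}[Achievability for $d\ge k$]\label{pro:gen}
For every integer $g$ with $1\le g\le d/s$,
\begin{align}
\Gl&\le\sum_{j=0}^{k-1}\frac{\binom{k-1}j}{\binom{d-1}j}\,\frac1{1-p^{j+1}},\label{eq:u1}\\
\Gl&\le\frac ds+\rho+\eta_g+\frac{(g-1)s}{d-1}\rho^2,\label{eq:u2}\\
\Gl&\le\frac ds+6\rho.\label{eq:u3}
\end{align}
\end{pro}
\begin{proof} See Appendix B. \end{proof}

\begin{col}\label{col:main}
For all $2\le k\le d$ and $0<p<1$,
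\begin{equation}\label{eq:main}
\rho\le\Gamma-\frac ds\le\Gl-\frac ds\le\rho\min\{1+\rho,\,6\}.
\end{equation}
If $p$ is fixed and $s/d\to0$, both $\Gamma-d/s$ and $\Gl-d/s$ tend to $\rho$. For $k=2$ and every $d$,
\[
\Gl=\Phi(2,d,p)=\frac1{1-p}+\frac1{(d-1)(1-p^2)}.
\]
\end{col}
\begin{proof}
For (\ref{eq:main}), combine (\ref{eq:all}), (\ref{eq:u3}) and the case $g=1$ of (\ref{eq:u2}). For the limit, take $g=\lfloor\sqrt{d/s}\rfloor$ in (\ref{eq:u2}). For $k=2$, the bound (\ref{eq:u1}) equals $\Phi(2,d,p)$, and Proposition \ref{pro:lin} applies.
\end{proof}

Table \ref{tab:num} compares the results. Its first column uses the parameters of the numerical example in \cite{Gerami}.

\begin{table}[t]
\caption{Transmitted packets per lost packet at the minimum storage point (rounded)}\label{tab:num}
\centering
\begin{tabular}{lccc}
\hline\hline
$(k,d)$ & $(5,9)$ & $(10,10)$ & $(10,10)$\\
$p$ & $0.3$ & $0.3$ & $0.9$\\ \hline
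Separate links \cite{Gerami} & 2.57 & 14.29 & 100\\
Exact, achieved & 2.28 & 10.45 & 25.73\\
Exact, linear lower bound & 2.25 & 10.45 & 25.73\\
Exact, general lower bound & 2.23 & 10.43 & 23.82\\
Functional & 1.80 & 10.00 & 15.35\\
Lossless network & 1.80 & 10 & 10\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}
The factor $1/(1-p)$ in the asymptotic repair-bandwidth is a property of separate links. With overhearing and acknowledgments, the erasures add only $\Theta(\alpha p/(1-p))$ packets to the exact repair of the best MDS codes, and no MDS code avoids this cost. We found the optimum for functional repair, and for linear exact repair of MDS codes when $d=k$ or $k=2$.

For $3\le k<d$, our upper and lower bounds on $\Gl$ do not meet. We have not shown that $\Gamma=\Gl$, except for $k=d=2$. Our protocols also use many stripes, and exact repair with few packets or without acknowledgments remains open.

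\appendix
\subsection{Proof of Lemma \ref{lem:deliver}}
Number the $N$ helpers by $[N]$ and call their $r$-subsets \emph{groups}. Regard the sender's packets as independent vectors. Each group $G$ has a list of \emph{tokens}. A token is a linear combination of these vectors, together with a label $S$, where $G\subseteq S\subseteq[N]$. Initially, each packet for $S$ is a token with label $S$ in the list of every group $G\subseteq S$.

\emph{The protocol.} There is one phase for each set $S$, in order of nondecreasing size. In each slot of phase $S$, the sender selects one token $v_G$ with label $S$ from every group $G$ that has one. The phase ends when there is none. The sender transmits $P=\sum_Gc_Gv_G$, with coefficients specified below. Let $O$ be the set of helpers in $[N]\setminus S$ that receive $P$. Each selected token is updated as follows.
\begin{enumerate}
\item If a node of $G\cup\{0\}$ receives $P$, delete $v_G$.
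\item Otherwise, if $O\ne\emptyset$, replace $v_G$ by $P$, with label $S\cup O$.
\item Otherwise, keep $v_G$.
\end{enumerate}

\emph{Correctness.} Let $Z_G$ be the span of the packets received by $G\cup\{0\}$, and let $U_G$ be the span of $Z_G$ and the tokens of $G$. We maintain two properties: no $U_G$ ever shrinks, and every token with label $S$, in any list, lies in $U_G$ for all groups $G\subseteq S$. The second property holds initially.

Consider a slot and a group $G$ with a selected token. Every selected $v_{G'}$ lies in $U_G$. Write it as an element of $Z_G$ plus a combination of the tokens of $G$, and let $\lambda_{G,G'}$ be the coefficient of $v_G$. For $G'=G$ use the trivial representation, so that $\lambda_{G,G}=1$. The linear forms $\sum_{G'}\lambda_{G,G'}c_{G'}$ are nonzero, and there are fewer than $q$ of them. So we can choose the coefficients such that none of the forms vanishes.

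With this choice, $v_G$ lies in the span of $Z_G$, $P$ and the other tokens of $G$. Hence neither deletion nor replacement shrinks $U_G$. Moreover, $P\in U_{G'}$ for every group $G'\subseteq S$, and $P\in Z_{G'}$ after the slot for every group $G'$ that meets $O$. This preserves the second property. After the last phase all lists are empty, so $Z_G=U_G$ contains all initial tokens of $G$. All coefficients are determined by the acknowledgments.

\emph{Number of slots.} Fix $G$, and regard a replaced token as the same token with a new label. Different tokens of $G$ are selected in different slots, so their labels evolve as independent Markov chains. By the law of large numbers, the number of slots of phase $S$ in which a token of $G$ is selected, divided by $L$, converges in probability to a constant. By symmetry, this constant $\tau_S$ is the same for all groups $G\subseteq S$. The length of the phase is the maximum of these numbers over $G$. Hence the total length divided by $L$ converges to $\sum_S\tau_S$.

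Let $j=\max G$ and $B=G\cup\{j+1,\dots,N\}$. The sets $S$ with $G\subseteq S\subseteq B$ are exactly those whose $r$ smallest elements form $G$. Initially $L\binom{N-j}{m-r}$ tokens of $G$ have such labels, and labels only grow. When one of these tokens is selected, it is deleted or its label leaves $B$ exactly if some node of
\[
\{0\}\cup G\cup([N]\setminus B)=\{0,1,\dots,j\}
\]
receives the packet. Therefore
\[
\sum_{S:\,G\subseteq S\subseteq B}\tau_S=\binom{N-j}{m-r}\frac1{1-p^{j+1}}.
\]
There are $\binom{j-1}{r-1}$ groups with maximum $j$. Summing over all groups gives $\sum_S\tau_S=\binom Nm\kappa(N,m,r)$. \hfill$\square$

\subsection{Proof of Proposition \ref{pro:gen}}
Take the linear MSR code of \cite{YeBarg}. In each stripe, the lost content is $\sum_{l=1}^d\mathbf Q_l\mathbf x_l$, where $\mathbf x_l$ is the vector that helper $l$ would send in a lossless network. Over all stripes, each helper has $\alpha/s$ such packets. Any $s$ of the matrices $\mathbf Q_l$, placed side by side, form an invertible matrix. Indeed, this matrix is square, and by the MDS property the lost content takes every value when the other $k-1$ helpers store zero.

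In each stripe we keep the lost content in the form
\begin{equation}\label{eq:form}
\mathbf z+\sum_{l\text{ active}}\mathbf Q_l\mathbf x_l,
\end{equation}
where the new node knows $\mathbf z$. Consider a packet $x$ of an active helper, and let $\mathbf a$ be the column that multiplies it. Suppose that each of $s$ other active helpers $l$ knows some $y_l$ such that the new node knows $x-y_l$. Write $\mathbf a=\sum_l\mathbf Q_l\mathbf c_l$, summing over these helpers. Helper $l$ adds $\mathbf c_ly_l$ to $\mathbf x_l$, and the new node adds $\sum_l\mathbf Q_l\mathbf c_l(x-y_l)$ to $\mathbf z$. The term $\mathbf ax$ can then be dropped, and we say that $x$ has been \emph{taken over}. A helper retires when all its packets have been taken over. Once $s$ helpers remain, they can repeat their packets until the new node receives them. This last step costs $1/(1-p)=1+\rho$.

\emph{Proof of (\ref{eq:u1}).} Divide the stripes equally among the $d!$ orders of the helpers. In each stripe, the last $s$ helpers take over the packets of the first $k-1$. Each helper has equally many packets for every $s$-subset of the others, so Lemma \ref{lem:deliver} applies with $N=d-1$, $m=s$ and $r=1$. The cost is $1/(1-p)+\frac{k-1}s\kappa(d-1,s,1)$. This equals (\ref{eq:u1}), because for $1\le j\le k-1$,
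\[
\frac{k-1}s\cdot\frac{\binom{d-1-j}{s-1}}{\binom{d-1}s}
=\frac{(k-1)!\,(d-1-j)!}{(k-1-j)!\,(d-1)!}=\frac{\binom{k-1}j}{\binom{d-1}j}.
\]

\emph{A preliminary stage.} For the other two bounds, we first retire helpers one at a time until $sg$ remain. When $m$ other helpers are active, the retiring helper repeats each packet until the new node or $s$ of these helpers have it. In either case the packet is taken over. The mean number of transmissions is
\[
\nu_m=1+\sum_{t\ge1}p^t\Pr\{\mathrm{Bin}(m,1-p^t)<s\}.
\]
Let $\xi_1,\dots,\xi_s$ be independent geometric variables on $\{1,2,\dots\}$ with success probability $\theta$. Then
\begin{align*}
\sum_{m\ge sg}\Pr\{\mathrm{Bin}(m,\theta)<s\}&=\mathbb E\Bigl(\sum_i\xi_i-sg\Bigr)^+\\
&\le s\,\mathbb E(\xi_1-g)^+=\frac{s(1-\theta)^g}\theta .
\end{align*}
Taking $\theta=1-p^t$, we obtain
\[
\sum_{m\ge sg}(\nu_m-1)\le s\sum_{t\ge1}\frac{p^{t(g+1)}}{1-p^t}=s\sum_{t\ge1}\sum_{j>g}p^{tj}=s\eta_g .
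\]
The cost of this stage is therefore
\begin{equation}\label{eq:pre}
\frac1s\sum_{m=sg}^{d-1}\nu_m\le\frac ds-g+\eta_g.
\end{equation}

\emph{Proof of (\ref{eq:u2}).} Use all orders equally often and run the preliminary stage. The last $s$ helpers of each stripe then take over the packets of the other $s(g-1)$ active helpers, as in the proof of (\ref{eq:u1}). This costs $(g-1)\kappa(d-1,s,1)$. Every weight in $\kappa(d-1,s,1)$ is at most $s/(d-1)$, so
\[
\kappa(d-1,s,1)\le1+\frac{s\eta_1}{d-1}\le1+\frac{s\rho^2}{d-1}.
\]
Adding (\ref{eq:pre}) and the cost $1+\rho$ of the last step gives (\ref{eq:u2}).

\emph{Proof of (\ref{eq:u3}).} For $\rho\le5$, use (\ref{eq:u2}) with $g=1$. Let $\rho>5$ and $g=\min\{\lceil\rho\rceil,\lfloor d/s\rfloor\}$. Use the same order in all stripes and proceed in three steps.

First, run the preliminary stage. It costs at most $d/s-g+\rho$. If $g=\lceil\rho\rceil$, this follows from (\ref{eq:pre}), since (\ref{eq:rho}) gives
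\[
\eta_g\le\frac{p^{g+1}}{(1-p)(1-p^{g+1})}\le\frac{(1+\rho)\rho}{g+1}\le\rho .
\]
If $g=\lfloor d/s\rfloor$, it holds because fewer than $s$ helpers retire and $\nu_m\le1+\rho$.

Second, divide the active helpers into $s$ teams of size $g$, and the rows of (\ref{eq:form}) into $s$ equal blocks. If $s\ge2$, each active helper delivers its packets to all $g$-subsets of the other active helpers, by Lemma \ref{lem:deliver} with $N=m=sg-1$ and $r=g$. If $s=1$, nothing is sent. The cost is at most $g/(1-p^{g+1})\le g+\rho$. Now every $\mathbf x_l$ is a linear function of the data held by any one team together with the new node. Hence block $i$ of (\ref{eq:form}) is a sum of $g+1$ vectors, one known to the new node and one to each member of team $i$.

Third, each team delivers the sum of its $g$ vectors by the protocol in the proof of Proposition \ref{pro:dk}. The total cost is $\Phi(g,g,p)$, where $\Phi(1,1,p)=1+\rho$. By (\ref{eq:rho}),
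\[
\Phi(g,g,p)\le g+\rho+\rho\sum_{j=1}^{g-1}\frac{g}{(j+1)(g-j)(g-j+1)}.
\]
The $j$th term of the sum is at most
\[
\frac1{(g-j)(g-j+1)}+\frac1{(j+1)(g-j+1)}.
\]
The first fractions add up to less than one, and each second fraction is at most $1/(2g)$. Thus $\Phi(g,g,p)\le g+5\rho/2$.

The three steps together cost at most $d/s+g+9\rho/2$. Since $g\le\rho+1\le3\rho/2$, this is at most $d/s+6\rho$. \hfill$\square$

\end{document}
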